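\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathfrak A}
\newcommand{\cM}{\mathfrak M}
\newcommand{\cN}{\mathfrak N}
\newcommand{\cP}{\mathfrak P}
\newcommand{\cS}{\mathfrak S}
\newcommand{\cU}{\mathfrak U}
\newcommand{\cT}{\mathbb T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbr}{\mathbb R}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Minimal Kusuoka Representations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

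\begin{abstract}
Pichler and Shapiro showed that a real valued, law invariant coherent risk measure on $L_p$, $1\le p<\infty$, over a nonatomic probability space has a smallest closed Kusuoka set. They identified this set through the nondecreasing weak$^*$ exposed points of the dual set. We give a simpler proof of the full statement. A small sum of squared moments is added to the objective of the dual representation, and expanding the squares shows that every maximizer is exposed by an explicit nondecreasing function. Neither Mazur's density theorem nor the group of measure preserving transformations is needed.

The reduction of a Kusuoka set to the nondominated measures in its closure follows in a few lines.
\end{abstract}

\section{Introduction}

The subject of this paper is the smallest Kusuoka representation \cite{Kus} of a law invariant coherent risk measure. One risk measure usually has many Kusuoka representations. Shapiro \cite{Sha} proved that a representation by a single measure, when there is one, is unique. Pichler and Shapiro \cite[Theorem 2.2]{PS} (see also \cite{PS15}) then showed that, for real valued risk measures on nonatomic $L_p$ spaces with $p<\infty$, one closed representing set lies in all the others, and they described it by exposed points. For later work on Kusuoka representations in other directions see \cite{NR,BBP,Kan}. We know of no other proof of their theorem.

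The proof in \cite{PS} has four steps. Mazur's theorem \cite{Maz}, a Baire category result, supplies a dense set of exposing functionals. A limit argument shows that the exposed points represent the risk measure. Invariance of the exposed points under the group of measure preserving transformations is used to pass to monotone ones. Finally, an approximation argument transfers the result from densities to measures. Here a single maximization problem, whose solutions are already exposed and monotone, replaces the first three steps, and an identity for polynomials replaces the fourth. We use no result of \cite{PS} and no existence theorem for exposed or extreme points. Kusuoka's theorem is not assumed either.

The idea of finding exposed points by maximizing a squared distance goes back to Straszewicz \cite{Str} (cf.\ \cite{Klee,Lau,GOR} for infinite dimensions), and series of squares of separating functionals are familiar from Choquet theory \cite{Her}. Our observation is that, when the functionals are the moments, the exposing function is nondecreasing, which forces the exposed point to be nondecreasing too.

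\medskip
Let $\Omega=[0,1]$ carry the Lebesgue measure $P$, and fix $p\in[1,\infty)$. We write $\Z:=L_p(\Omega)$ and $\Z^*:=L_q(\Omega)$, where $1/p+1/q=1$, with the pairing $\lan\zeta,Z\ran:=\bbe[\zeta Z]$. {\em In all that follows, $\rho:\Z\to\bbr$ is a real valued, law invariant coherent risk measure.} Coherence \cite{ADEH} means that $\rho$ is monotone, convex and positively homogeneous, and that $\rho(Z+a)=\rho(Z)+a$ for $a\in\bbr$. Law invariance means that $\rho(Z)$ depends only on the distribution function $F_Z$.

With the quantile function $F_Z^{-1}(t):=\sup\{z:F_Z(z)\le t\}$, the Average Value-at-Risk at level $\alpha\in[0,1)$ has the two usual expressions
\begin{equation}\label{avar}
\avr_\alpha(Z)=\inf_{s\in\bbr}\Big\{s+\frac{\bbe[Z-s]_+}{1-\alpha}\Big\}
=\frac1{1-\alpha}\int_\alpha^1F_Z^{-1}(t)\,dt .
\end{equation}
Let $\cP$ consist of the probability measures on $[0,1]$ that do not charge the point $1$, with the weak topology. For $\mu\in\cP$ put
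\[
\rho_\mu(Z):=\int\avr_\alpha(Z)\,d\mu(\alpha)\in(-\infty,+\infty].
\]
A set $\cN\subset\cP$ is a {\em Kusuoka set} if $\rho(Z)=\sup_{\mu\in\cN}\rho_\mu(Z)$ for all $Z\in\Z$. Nothing is lost by excluding mass at $1$: there $\avr_1$ is the essential supremum, whereas $\rho$ is finite on unbounded variables.

As in \cite{PS}, the choice of $\Omega$ is no restriction. Any nonatomic space carries a uniform random variable $V$. If $\varrho$ is a law invariant coherent risk measure on $L_p$ of that space, then $Z\mapsto\varrho(Z\circ V)$ is one on $\Z$, with the same Kusuoka sets.

\medskip
Section~\ref{sec:min} contains the whole proof. Section~\ref{sec:dom} draws the consequence for stochastic dominance. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Minimality of Kusuoka sets}\label{sec:min}

We first relate measures to densities, then construct exposed points, and then derive the theorem. Besides \eqref{avar} and textbook analysis, two standard facts are used.

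\begin{description}
\item[{\rm(F1)}] {\em Dual representation} \cite{RS}. The dual set
\[
\cA:=\{\zeta\in\Z^*:\lan\zeta,Z\ran\le\rho(Z)\text{ for all }Z\in\Z\}
\]
is a weakly$^*$ compact set of probability densities, and $\rho(Z)=\max_{\zeta\in\cA}\lan\zeta,Z\ran$ for all $Z\in\Z$.

\item[{\rm(F2)}] {\em Quantile representation} \cite{Ryff,FS}. For every random variable $Z$ on $\Omega$ there is a random variable $U$ on $\Omega$, uniform on $(0,1)$, with $Z=F_Z^{-1}(U)$ a.e. In particular $F_Z^{-1}$, as a random variable on $\Omega$, has the law of $Z$.
\end{description}

\begin{definition}
The set $\cS$ of {\em spectral functions} consists of the nondecreasing, right continuous probability densities on $[0,1)$. A variable $W\in\Z$ {\em exposes} $\cA$ at $\bar\zeta$ if $\bar\zeta$ is the only maximizer of $\lan\cdot,W\ran$ on $\cA$. We write $\cU$ for the set of spectral functions at which some $W\in\Z$ exposes $\cA$, and $\overline\cU$ for its weak$^*$ closure.
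\end{definition}

If $\sigma\in\cS$ and $U$ is uniform, then the quantile function of $\sigma(U)$ is $\sigma$. Measures and spectral functions correspond through
\[
(\cT\mu)(t):=\int_{[0,t]}\frac{d\mu(\alpha)}{1-\alpha},\qquad t\in[0,1).
\]
The map $\cT:\cP\to\cS$ is a bijection. Indeed, $\sigma=\cT\mu$ says that $d\mu=(1-\alpha)\,d\sigma$, where the Stieltjes measure $d\sigma$ on $[0,1)$ has mass $\sigma(0)$ at $0$, and $\int(1-\alpha)\,d\sigma(\alpha)=\int_0^1\sigma(t)\,dt$ by Fubini's theorem.

The next proposition is classical in substance. It is the Hardy--Littlewood inequality in the form that underlies Kusuoka's theorem (cf.\ \cite{Kus,FS}), and we prove it for completeness.

\begin{proposition}\label{pr:dict}
Let $\mu\in\cP$, $\sigma=\cT\mu$, and let $U$ be uniform.
\begin{itemize}
\item[{\rm(i)}] Let $Z\in\Z$, and suppose that $Z\ge0$ or $\sigma\in\Z^*$. Then $\bbe[\sigma(U)Z]\le\rho_\mu(Z)$, with equality if $Z=F_Z^{-1}(U)$.
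\item[{\rm(ii)}] $\sigma(U)\in\cA$ if and only if $\rho_\mu\le\rho$ on $\Z$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Under either assumption Fubini's theorem gives
\begin{equation}\label{fub}
\bbe[\sigma(U)Z]=\int\frac{\bbe[Z\ind_{\{U\ge\alpha\}}]}{1-\alpha}\,d\mu(\alpha).
\end{equation}
Since $\bbe[Z\ind_{\{U\ge\alpha\}}]\le(1-\alpha)s+\bbe[Z-s]_+$ for every $s$, the integrand is at most $\avr_\alpha(Z)$. It equals $\avr_\alpha(Z)$ if $Z=F_Z^{-1}(U)$, by the last expression in \eqref{avar}.

(ii) Let $\rho_\mu\le\rho$. By (i), $\bbe[\sigma(U)Z]<\infty$ for all nonnegative $Z\in\Z$, so $\sigma(U)$, and hence $\sigma$, lies in $\Z^*$ by the converse of H\"older's inequality. Now (i) applies to every $Z\in\Z$ and gives $\sigma(U)\in\cA$. Conversely, let $\sigma(U)\in\cA$ and $Z\in\Z$. The variable $Y:=F_Z^{-1}(U)$ has the law of $Z$, so (i) gives $\rho_\mu(Z)=\lan\sigma(U),Y\ran\le\rho(Y)=\rho(Z)$.
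\end{proof}

Every Kusuoka set is contained in $\cP_\rho:=\{\mu\in\cP:\rho_\mu\le\rho\}$. For $U(t)=t$, Proposition~\ref{pr:dict} shows that $\cT(\cP_\rho)=\cS\cap\cA$ and that
\begin{equation}\label{spec}
\rho_\mu(Z)=\lan\cT\mu,F_Z^{-1}\ran\qquad\text{whenever }\cT\mu\in\Z^*,\ Z\in\Z .
\end{equation}

\begin{proposition}\label{pr:homeo}
The set $\cS\cap\cA$ is weakly$^*$ compact, and $\cT^{-1}$ maps it homeomorphically onto $\cP_\rho$.
\end{proposition}

\begin{proof}
A density $\zeta$ agrees a.e.\ with a spectral function exactly when $t\mapsto\lan\zeta,\ind_{[0,t]}\ran$ is convex. This is a weakly$^*$ closed condition, so $\cS\cap\cA$ is compact. For a polynomial $f$, formula \eqref{fub} with $U(t)=t$ and $Z(t)=-\frac{d}{dt}[(1-t)f(t)]$ reads
\[
\lan\cT\mu,Z\ran=\int f\,d\mu,\qquad\mu\in\cP_\rho .
\]
Polynomials are dense in $C[0,1]$, so $\cT^{-1}$ is continuous on $\cS\cap\cA$. A continuous bijection from a compact space onto a Hausdorff space is a homeomorphism.
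\end{proof}

We come to the main step.

\begin{proposition}\label{pr:main}
For every $Z\in\Z$ and $\e>0$ there is $\sigma\in\cU$ with $\lan\sigma,F_Z^{-1}\ran\ge\rho(Z)-\e$.
\end{proposition}

\begin{proof}
With $e_k(t):=t^{k-1}$ define, for $\zeta\in\Z^*$,
\[
Q(\zeta):=\sum_{k=1}^\infty2^{-k}\lan\zeta,e_k\ran^2,\qquad
\Phi(\zeta):=\lan\zeta,F_Z^{-1}\ran+\e\,Q(\zeta).
\]
An integrable function on $[0,1]$ is determined by its moments, so $Q(\zeta)>0$ for $\zeta\ne0$. On $\cA$ we have $0\le\lan\zeta,e_k\ran\le1$. Hence the series converges uniformly there, and $Q$ is weakly$^*$ continuous on $\cA$ with values in $[0,1]$. By (F1), $\Phi$ has a maximizer $\bar\zeta$ on $\cA$, and
\[
\lan\bar\zeta,F_Z^{-1}\ran+\e\ \ge\ \Phi(\bar\zeta)\ \ge\ \rho(F_Z^{-1})=\rho(Z).
\]

We show that $\bar\zeta\in\cU$. The function
\[
W:=F_Z^{-1}+2\e\sum_{k=1}^\infty2^{-k}\lan\bar\zeta,e_k\ran\,e_k
\]
belongs to $\Z$. It is nondecreasing because every summand is, so $W=F_W^{-1}$ a.e. Expanding the squares gives, for $\zeta\in\cA$,
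\begin{equation}\label{square}
0\ \ge\ \Phi(\zeta)-\Phi(\bar\zeta)=\lan\zeta-\bar\zeta,W\ran+\e\,Q(\zeta-\bar\zeta).
\end{equation}
The last term is positive unless $\zeta=\bar\zeta$, so $W$ exposes $\cA$ at $\bar\zeta$.

By (F2), $\bar\zeta=\sigma(U)$ with $\sigma:=F_{\bar\zeta}^{-1}\in\cS$ and $U$ uniform. Let $\mu:=\cT^{-1}\sigma$. Proposition~\ref{pr:dict}(ii) gives $\mu\in\cP_\rho$, and therefore $\sigma\in\cA$. Proposition~\ref{pr:dict}(i) and \eqref{spec} give $\lan\bar\zeta,W\ran\le\rho_\mu(W)=\lan\sigma,W\ran$. Since $\bar\zeta$ is the only maximizer, $\bar\zeta=\sigma\in\cU$.
\end{proof}

\begin{definition}
A closed Kusuoka set is {\em minimal} if it is contained in every closed Kusuoka set.
\end{definition}

There is at most one such set. As $\cP_\rho$ is compact, it makes no difference whether closedness refers to $\cP$ or to all probability measures on $[0,1]$.

\begin{theorem}[Pichler and Shapiro]\label{th:main}
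Let $\rho$ be a real valued, law invariant coherent risk measure on $\Z=L_p[0,1]$, $1\le p<\infty$. Then $\cM:=\cT^{-1}(\cU)$ is a Kusuoka set, $\overline\cM=\cT^{-1}(\overline\cU)$, and $\overline\cM$ is the minimal Kusuoka set.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:homeo}, $\overline\cM=\cT^{-1}(\overline\cU)\subset\cP_\rho$. Proposition~\ref{pr:main} and \eqref{spec} then show that $\cM$ and $\overline\cM$ are Kusuoka sets.

Let $\sigma\in\cU$, and let $W\in\Z$ be any variable exposing $\cA$ at $\sigma$. We claim that
\begin{equation}\label{only}
\nu\in\cP_\rho\ \text{ and }\ \rho_\nu(W)=\rho(W)\quad\Longrightarrow\quad\cT\nu=\sigma .
\end{equation}
Write $W=F_W^{-1}(U)$ by (F2). By Proposition~\ref{pr:dict}, $(\cT\nu)(U)$ lies in $\cA$, and its pairing with $W$ is $\rho_\nu(W)=\rho(W)$. Hence $(\cT\nu)(U)=\sigma$ a.e. Taking quantile functions of both sides proves \eqref{only}.

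Now let $\cN$ be a closed Kusuoka set. By Proposition~\ref{pr:homeo} and \eqref{spec}, $\cN$ is compact and $\nu\mapsto\rho_\nu(W)$ is continuous on it. The supremum $\rho(W)$ is therefore attained at some $\nu\in\cN$, and $\nu=\cT^{-1}\sigma$ by \eqref{only}. Thus $\cM\subset\cN$, and so $\overline\cM\subset\cN$.
\end{proof}

The last paragraph adapts the attainment argument of \cite[Proposition 2.2]{PS}, applying it to measures rather than to densities.

\begin{remark}
Call $\Upsilon\subset\cS\cap\Z^*$ {\em generating} if $\rho(Z)=\sup_{\sigma\in\Upsilon}\lan\sigma,F_Z^{-1}\ran$ on $\Z$. By \eqref{spec}, the generating sets are the images of the Kusuoka sets under $\cT$. Theorem~\ref{th:main} and Proposition~\ref{pr:homeo} thus also yield \cite[Corollary 2.1]{PS}: the set $\cU$ is generating, and $\overline\cU$ is the smallest weakly$^*$ closed generating set.
\end{remark}

\section{Dominance in Kusuoka sets}\label{sec:dom}

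For $\mu,\nu\in\cP$ write $\mu\preceq\nu$ if $\mu([0,\alpha])\ge\nu([0,\alpha])$ for all $\alpha$ (first order stochastic dominance), and $\mu\prec\nu$ if in addition $\mu\ne\nu$. The second assertion below is obtained in \cite[Theorem 4.1]{PS} by applying Zorn's lemma to chains of measures. It follows directly from \eqref{only}.

\begin{cor}
In the setting of Theorem~\ref{th:main}, there are no $\mu\in\cM$ and $\nu\in\cP_\rho$ with $\mu\prec\nu$. Consequently, if $\cN$ is a Kusuoka set, then so is
\[
\cN':=\{\mu\in\overline\cN:\text{ there is no }\nu\in\cN\text{ with }\mu\prec\nu\}.
\]
\end{cor}

\begin{proof}
Let $\mu\in\cM$, let $W$ expose $\cA$ at $\cT\mu$, and let $\mu\preceq\nu\in\cP_\rho$. By Proposition~\ref{pr:dict}(i), and because $\alpha\mapsto\avr_\alpha(W)$ is nondecreasing,
\[
\rho(W)=\lan\cT\mu,W\ran\le\rho_\mu(W)\le\rho_\nu(W)\le\rho(W).
\]
So $\nu=\mu$ by \eqref{only}. Next, $\cN\subset\overline\cN\subset\cP_\rho$, so $\overline\cN$ is a closed Kusuoka set and contains $\cM$. The first assertion now gives $\cM\subset\cN'\subset\cP_\rho$, and hence $\cN'$ is a Kusuoka set.
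\end{proof}

\section{Examples}\label{sec:ex}

Two auxiliary statements in \cite{PS} are stronger than their counterparts above. The following examples show that the stronger forms do not hold. Theorem~\ref{th:main} does not depend on them.

\subsection{A rearrangement that is not invertible}

Let $Z(t):=2t \bmod 1$. Then $F_Z^{-1}(t)=t$, so the only choice in (F2) is $U=Z$ a.e. This map is not one-to-one on any set of full measure. Variables with the same law therefore need not differ by an {\em invertible} measure preserving transformation (compare \cite[Remark 1]{PS}). The proof in Section~\ref{sec:min} never inverts $U$.

\subsection{Unbounded spectral functions}

The measures $\mu_n:=(1-\frac1n)\delta_0+\frac1n\delta_{1-2^{-n}}$ converge weakly to $\delta_0$, and each $\cT\mu_n$ lies in $\Z^*$. However, $\|\cT\mu_n\|_q\ge2^{n/p}/n\to\infty$, so the sequence $\cT\mu_n$ has no weak$^*$ limit. Thus $\cT$ is not continuous on all of $\{\mu\in\cP:\cT\mu\in\Z^*\}$ (compare \cite[Proposition 2.4]{PS}). This is why Proposition~\ref{pr:homeo} is confined to $\cP_\rho$, which contains every Kusuoka set.

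\section{Conclusion}\label{sec:con}

For a real valued, law invariant coherent risk measure on a nonatomic $L_p$ space, $1\le p<\infty$, the minimal Kusuoka set can be found by perturbing the dual problem with a sum of squared moments. Identity \eqref{square} shows that each maximizer is exposed, and the monotonicity of the powers $t^k$ makes it a spectral function. Every closed Kusuoka set must contain the measure of an exposed spectral function, because no other admissible measure attains the risk of the exposing variable. The same fact shows that these measures are nondominated.

\begin{thebibliography}{99}

\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. {\em Math. Finance} 9 (1999), 203--228.

\bibitem{BBP} R. Bonalli, B. Bonnet-Weill and L. Pfeiffer. A characterization of law-invariant and coherent risk measures through optimal transport. arXiv:2512.19157, 2025.

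\bibitem{FS} H. F\"ollmer and A. Schied. {\em Stochastic Finance: An Introduction in Discrete Time}, 2nd ed. De Gruyter, Berlin, 2004.

\bibitem{GOR} L. Garc\'{\i}a-Lirola, J. Orihuela and M. Raja. Compact convex sets that admit a lower semicontinuous strictly convex function. arXiv:1510.07921, 2015.

\bibitem{Her} M. Herv\'e. Sur les repr\'esentations int\'egrales \`a l'aide des points extr\'emaux dans un ensemble compact convexe m\'etrisable. {\em C. R. Acad. Sci. Paris} 253 (1961), 366--368.

\bibitem{Kan} T. Kania. Coherent risk from finite models. arXiv:2602.00784, 2026.

\bibitem{Klee} V. L. Klee. Extremal structure of convex sets. II. {\em Math. Z.} 69 (1958), 90--104.

\bibitem{Kus} S. Kusuoka. On law invariant coherent risk measures. {\em Adv. Math. Econ.} 3 (2001), 83--95.

\bibitem{Lau} K.-S. Lau. A remark on strongly exposing functionals. {\em Proc. Amer. Math. Soc.} 59 (1976), 242--244.

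\bibitem{Maz} S. Mazur. \"Uber konvexe Mengen in linearen normierten R\"aumen. {\em Studia Math.} 4 (1933), 70--84.

\bibitem{NR} N. Noyan and G. Rudolf. Kusuoka representations of coherent risk measures in general probability spaces. {\em Ann. Oper. Res.} 229 (2015), 591--605.

\bibitem{PS} A. Pichler and A. Shapiro. Uniqueness of Kusuoka representations. arXiv:1210.7257, 2012.

\bibitem{PS15} A. Pichler and A. Shapiro. Minimal representation of insurance prices. {\em Insurance Math. Econom.} 62 (2015), 184--193.

\bibitem{RS} A. Ruszczy\'nski and A. Shapiro. Optimization of convex risk functions. {\em Math. Oper. Res.} 31 (2006), 433--452.

\bibitem{Ryff} J. V. Ryff. Measure preserving transformations and rearrangements. {\em J. Math. Anal. Appl.} 31 (1970), 449--458.

\bibitem{Sha} A. Shapiro. On Kusuoka representation of law invariant risk measures. {\em Math. Oper. Res.} 38 (2013), 142--152.

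\bibitem{Str} S. Straszewicz. \"Uber exponierte Punkte abgeschlossener Punktmengen. {\em Fund. Math.} 24 (1935), 139--143.

\end{thebibliography}

\end{document}
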